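# HOW MANY GENERATORS CLOSE THE DUALITY GAP? A SHARP SPECTRAL ENTROPY MINIMAX THEOREM WITHOUT CONVEXITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Spectral entropy regularization can be written as a game between a distribution and a symmetric matrix. The known minimax theorem for this game requires a convex discrepancy on a convex class of distributions, whereas the class realized by a generator architecture is rarely convex. We remove this requirement and determine the resulting duality gap. For every generator class, every nonnegative cost, and every $d$-dimensional representation, uniform ensembles of $m$ generators reach the dual value up to $\lambda d/(2m)$ when $m\ge d$, and up to $\lambda\big(\log(d/m)+m/(2d)\big)$ when $m\le d$. Here $\lambda$ is the entropy coefficient. This bound is Page's entropy-deficit curve for random quantum states. We prove that it is the worst-case gap up to an error that vanishes uniformly in $m$ as $d\to\infty$, even if the ensemble weights are optimized. We also find the sharp curve at every smoothing level. The main tool is a determinantal rounding of covariance matrices of arbitrary rank, whose expected log-determinant dominates the Marchenko–Pastur value at all regularization scales simultaneously.

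## 1 INTRODUCTION

The diversity of a generative model can be measured by the von Neumann entropy of its kernel covariance (Bach, 2023; Friedman & Dieng, 2023). The Imaginative Generative AI (IGA) framework (Farnia et al., 2026; Anonymous, 2027) makes this entropy part of the objective:

$$\inf_{Q\in\mathcal G}\ \mathcal J(Q)-\lambda H_\varepsilon(Q).\tag{1}$$

Here $\mathcal G$ is a class of distributions, $\mathcal J$ is a discrepancy from a reference, and $H_\varepsilon$ is the entropy at smoothing level $\varepsilon$.

Theorem 1 of Anonymous (2027) expresses $H_\varepsilon$ as a minimum over a matrix $\Theta$ and exchanges the optimizations over $Q$ and $\Theta$. After the exchange, the generator faces an ordinary per-sample reward. The theorem assumes that $\varepsilon>0$, that $\mathcal G$ and $\mathcal J$ are convex, and that certain continuity conditions hold.

Without convexity the identity is false. If $\mathcal G$ consists of $d$ point masses with orthogonal features, its two sides differ by an amount that tends to $\lambda\log d$ as $\varepsilon\to0$. Mixing generators reduces the gap, and Carathéodory's argument closes it with $d(d+1)/2$ components. For $d=1024$, this exceeds half a million generators.

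We therefore ask how large the gap can be for $m$ generators. The answer is an explicit function of $m/d$. For example, when $\varepsilon=0$ and $\eta\le1/2$, a gap of at most $\lambda\eta$ is guaranteed by $\lceil d/(2\eta)\rceil$ generators, and the constant $1/2$ is optimal as $d\to\infty$. Earlier work is discussed in Appendix A. Our contributions are the following.

- We prove a minimax theorem for arbitrary generator classes and costs. It holds for all $m$, $d$ and $\varepsilon\in[0,1)$, and it contains the convex minimax identity as a special case.
- We prove a matching lower bound over the whole range of $m$, and we identify the ensemble size at which the gap vanishes exactly.
- We construct an unbiased rounding of mixtures that achieves the bound. Independent sampling of the components does not achieve it.

## 2 PRELIMINARIES

We use the notation of Anonymous (2027) where possible. Logarithms are natural, $f(z)=z\log z$ with $f(0)=0$, and $\mathbb N=\{0,1,\dots\}$.

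**Kernel Covariance and Spectral Entropy.** Let $\phi:\mathcal X\to\mathbb R^d$ be measurable with $\|\phi(x)\|_2=1$. For a distribution $Q$ and $\varepsilon\in[0,1)$, put

$$\Sigma_Q=\mathbb E_Q[\phi\phi^\top],\qquad S_Q^\varepsilon=(1-\varepsilon)\Sigma_Q+\tfrac{\varepsilon}{d}I_d,\qquad H_\varepsilon(Q)=-\operatorname{Tr}f(S^\varepsilon_Q).$$

We write $H=H_0$. The matrix relative entropy is $D_{\rm mat}(S\|S')=\operatorname{Tr}S(\log S-\log S')$. On unit-trace positive semidefinite matrices it is nonnegative and vanishes only when $S=S'$.

**Variational Representation.** Let $\mathfrak T_0$ be the space of traceless symmetric $d\times d$ matrices. For $\varepsilon>0$, let $\mathfrak T_\varepsilon=\{\Theta\in\mathfrak T_0:\|\Theta\|_{\rm op}\le\log(d/\varepsilon)\}$. Define

$$\ell_\varepsilon(Q,\Theta)=(1-\varepsilon)\operatorname{Tr}(\Sigma_Q\Theta)+\log\operatorname{Tr}e^{-\Theta}.$$

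The Gibbs variational principle gives $H_\varepsilon(Q)\le\ell_\varepsilon(Q,\Theta)$ for all $\Theta\in\mathfrak T_0$. For $\varepsilon>0$, the first part of Theorem 1 of Anonymous (2027) states that

$$H_\varepsilon(Q)=\min_{\Theta\in\mathfrak T_\varepsilon}\ell_\varepsilon(Q,\Theta),\tag{2}$$

and that the minimizer is the traceless part of $-\log S^\varepsilon_Q$.

**The Marchenko–Pastur Law.** For $c>0$, let $\xi_c$ have the law

$$(1-c)_+\,\delta_0+\frac{\sqrt{(z_+-z)(z-z_-)}}{2\pi z}\,\mathbf 1_{[z_-,z_+]}(z)\,dz,\qquad z_\pm=(1\pm\sqrt c)^2,$$

and set $\xi_0=0$. We use three classical facts (Marchenko & Pastur, 1967). First, $\xi_c$ has mean $c$ and variance $c$. Second, its law is the limit of the expected spectral distribution of $d^{-1}\sum_{i\le m}g_ig_i^\top$ when the $g_i\sim\mathcal N(0,I_d)$ are independent and $m/d\to c$. Third, for $t>0$, the transform $g=\mathbb E(t+\xi_c)^{-1}$ satisfies

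$$\frac1g=t+\frac{c}{1+g}.\tag{3}$$

**The Gap Curve.** For $c>0$, define

$$\kappa_\varepsilon(c)=\mathbb E\,f_\varepsilon(\xi_c/c),\qquad f_\varepsilon(z)=f\big((1-\varepsilon)z+\varepsilon\big).\tag{4}$$

Jensen's inequality and the bound $f(z)\le z(z-1)$ give $0\le\kappa_\varepsilon(c)\le(1-\varepsilon)^2/c$. At $\varepsilon=0$, the curve is the asymptotic entropy deficit of Page (1993), rederived in Lemma 2:

$$\kappa_0(c)=\begin{cases}\log(1/c)+c/2,&c\le1,\\ 1/(2c),&c\ge1.\end{cases}\tag{5}$$

## 3 SPECTRAL ENTROPY DUALITY WITHOUT CONVEXITY

### 3.1 Ensembles and the Minimax Theorem

Let $\mathcal G$ be any nonempty set of distributions, let $\mathcal J:\mathcal G\to[0,\infty)$ be any function, and let $\lambda\ge0$. The dual value of (1) is

$$\mathsf D=\sup_{\Theta\in\mathfrak T_\varepsilon}\ \inf_{Q\in\mathcal G}\big\{\mathcal J(Q)-\lambda\ell_\varepsilon(Q,\Theta)\big\}.$$

An *ensemble* selects generator $Q_i$ with probability $w_i$. It pays the average cost of its members and receives the entropy of its output distribution. With $w$ ranging over probability vectors, its optimal value is

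$$\mathsf W_m=\inf_{Q_1,\dots,Q_m\in\mathcal G,\ w}\Big\{\sum_{i=1}^m w_i\mathcal J(Q_i)-\lambda H_\varepsilon\Big(\sum_{i=1}^m w_iQ_i\Big)\Big\}.\tag{6}$$

Generators may be repeated. Let $\mathsf U_m$ be the same infimum with $w_i=1/m$. Then $\mathsf U_1=\mathsf W_1$ is the value of (1).

**Theorem 1.** *For every $\mathcal G$, $\mathcal J$ and $\lambda$ as above, every $\varepsilon\in[0,1)$, and all $m,d\ge1$,*

$$\mathsf D\ \le\ \mathsf W_m\ \le\ \mathsf U_m\ \le\ \mathsf D+\lambda\,\kappa_\varepsilon(m/d).\tag{7}$$

*If $\varepsilon>0$, the supremum defining $\mathsf D$ is attained.*

The proof is in Appendix B and rests on the rounding theorem of Section 4. When $\mathcal G$ and $\mathcal J$ are convex, replacing an ensemble by its mixture shows that $\mathsf U_1\le\mathsf U_m$. Letting $m\to\infty$ gives the following.

**Corollary 1** (Convex case). *If $\mathcal G$ and $\mathcal J$ are convex, then the value of (1) equals $\mathsf D$.*

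Taking $\mathcal G=\operatorname{dom}\mathcal J$ recovers the minimax identity of Anonymous (2027), without its topological hypotheses.

### 3.2 Sharpness of the Gap Curve

Let $\Delta_\varepsilon(d,m)$ be the supremum of $\mathsf W_m-\mathsf D$ over all $d$-dimensional representations and all finite classes $\mathcal G$, with $\lambda=1$ and $\mathcal J\equiv0$.

**Theorem 2.** *For every $\varepsilon\in[0,1)$,*

$$\lim_{d\to\infty}\ \sup_{m\ge1}\ \big|\Delta_\varepsilon(d,m)-\kappa_\varepsilon(m/d)\big|=0.$$

The upper bound allows arbitrary costs and uses equal weights. The lower bound has no costs and allows arbitrary weights. Hence neither costs nor weights affect the asymptotic worst case.

These results also apply to the *Entropy Wall* $H(P_{\rm data})$. If $P_{\rm data}$ is a finite mixture of members of $\mathcal G$, then some uniform mixture of $m$ members has entropy at least $H(P_{\rm data})-\kappa_0(m/d)$. By Theorem 2, no asymptotically smaller deficit can be guaranteed.

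An exactly vanishing gap requires quadratically many generators.

**Proposition 1.** *If $m\ge d(d+1)/2$, then $\mathsf W_m=\mathsf D$. For every smaller $m$, every $\varepsilon\in[0,1)$ and every $\lambda>0$, there is an instance with $\mathsf W_m>\mathsf D$.*

Both statements are proved in Appendix D.

## 4 DETERMINANTAL ROUNDING OF MIXTURES

### 4.1 One Rounding for All Spectral Scales

To prove Theorem 1, we replace a finite mixture by $m$ of its components. The replacement must be unbiased, so that it preserves every cost in expectation. It must also preserve entropy, which is an integral of regularized log-determinants over all scales. The next theorem meets both requirements.

**Theorem 3.** *Let $\Sigma_1,\dots,\Sigma_k$ be positive semidefinite $d\times d$ matrices of unit trace, let $p$ be a probability vector, and let $m\ge1$. Denote the eigenvalues of $\Sigma=\sum_ip_i\Sigma_i$ by $\sigma_1,\dots,\sigma_d$. There is a random vector $N\in\mathbb N^k$ with $\sum_iN_i=m$ and $\mathbb EN=mp$ that has the following properties.*

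*(a) For every $t>0$,*

$$\mathbb E\log\det\Big(I_d+\frac1t\sum_iN_i\Sigma_i\Big)\ \ge\ \sum_{j=1}^d\mathbb E\log\Big(1+\frac{\xi_{m\sigma_j}}{t}\Big).\tag{8}$$

*(b) For every positive semidefinite $K\in[0,1]^{k\times k}$,*

$$\mathbb E\,(N/m-p)^\top K(N/m-p)\le 1/m.$$

The proof, in Appendix C, uses a family of laws with a common mean. The family interpolates between Poisson sampling and a determinantal process with a Poisson remainder. For each $t$, a change of measure proves (8) for one member of the family. A monotonicity lemma then transfers all these bounds to the most repulsive member. A final step fixes the number of components without loss.

### 4.2 Consequences for Entropy and Discrepancy

Given distributions $Q_1,\dots,Q_k$, apply Theorem 3 to $\Sigma_i=\Sigma_{Q_i}$. Write $Q_p=\sum_ip_iQ_i$ and $\widehat Q=m^{-1}\sum_iN_iQ_i$.

**Proposition 2.** *For every $\varepsilon\in[0,1)$,*

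$$\mathbb EH_\varepsilon(\widehat Q)\ge H_\varepsilon(Q_p)-\kappa_\varepsilon(m/d).\tag{9}$$

*At $\varepsilon=0$, the loss also obeys a bound that depends only on the spectrum:*

$$\mathbb E D_{\rm mat}(\Sigma_{\widehat Q}\|\Sigma)=H(Q_p)-\mathbb EH(\widehat Q)\le\sum_{j:\sigma_j>0}\sigma_j\,\kappa_0(m\sigma_j).\tag{10}$$

For comparison, suppose the components are drawn independently. The standard inequality $D_{\rm mat}(S\|\Sigma)\le\log\operatorname{Tr}(S^2\Sigma^{-1})$ then bounds the expected loss by $\log(1+(d-1)/m)$. For large $d$, this is about $\log2$ at $m=d$ and about $d/m$ for $m\gg d$, while (9) gives $1/2$ and $d/(2m)$.

A better analysis of independent sampling cannot recover (9). For $m=d$ draws from $d$ equally likely orthogonal features, the expected loss tends to $\mathbb Ef(\mathrm{Poisson}(1))\approx0.573$.

If $\mathcal J$ is convex on the convex hull of $\mathcal G$, the discrepancy of a mixture is at most the averaged cost in (6). For kernel discrepancies, Theorem 3(b) also allows a direct comparison with the optimum over the whole convex hull.

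**Corollary 2** (Kernel discrepancies). *Let $\mathcal J(Q)=\mathrm{MMD}^2(Q,P_{\rm ref})$ for a measurable positive semidefinite kernel with values in $[0,1]$. Let $\mathcal G_m$ be the set of uniform mixtures of $m$ members of $\mathcal G$. Then*

$$\inf_{Q\in\mathcal G_m}\{\mathcal J(Q)-\lambda H_\varepsilon(Q)\}\le\inf_{Q\in\operatorname{conv}\mathcal G}\{\mathcal J(Q)-\lambda H_\varepsilon(Q)\}+\frac1m+\lambda\kappa_\varepsilon(m/d).$$

## 5 CONCLUSION AND DISCUSSION

The spectral entropy minimax theorem extends to every generator class once single generators are replaced by ensembles. The worst-case gap is governed by the ratio of ensemble size to feature dimension, and random feature vectors attain it asymptotically at every fixed ratio.

Two questions remain. Theorem 2 is sharp up to an additive $o(1)$, so it does not describe how the gap decays to zero as $m$ approaches $d(d+1)/2$. In addition, Theorem 3 is an existence result, because the step that fixes the ensemble size uses a monotone coupling for which we give no efficient algorithm.

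## REFERENCES

A. Ageev and M. Sviridenko. Pipage rounding: A new method of constructing algorithms with proven performance guarantee. *Journal of Combinatorial Optimization*, 8, 2004.

N. Anari and S. Oveis Gharan. A generalization of permanent inequalities and applications in counting and optimization. In *STOC*, 2017.

Anonymous. Is imitation all we need for generative modeling? Spectral entropy guidance for extrapolative generation in diffusion models. Under review at *ICLR*, 2027.

J.-P. Aubin and I. Ekeland. Estimates of the duality gap in nonconvex optimization. *Mathematics of Operations Research*, 1(3), 1976.

F. Bach. Information theory with kernel methods. *IEEE Transactions on Information Theory*, 69(2), 2023.

J. Batson, D. Spielman, and N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM Journal on Computing*, 41(6), 2012.

B. Błaszczyszyn and D. Yogeshwaran. On comparison of clustering properties of point processes. *Advances in Applied Probability*, 46(1), 2014.

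J. Borcea, P. Brändén, and T. Liggett. Negative dependence and the geometry of polynomials. *Journal of the American Mathematical Society*, 22(2), 2009.

P. Brändén. Hyperbolic polynomials and the Kadison–Singer problem. *arXiv:1809.03255*, 2018.

G. Calinescu, C. Chekuri, M. Pál, and J. Vondrák. Maximizing a monotone submodular function subject to a matroid constraint. *SIAM Journal on Computing*, 40(6), 2011.

H.-C. Cheng, L. Gao, C. Hirche, H.-W. Huang, and P.-C. Liu. Sharp estimates of quantum covering problems via a novel trace inequality. *arXiv:2507.07961*, 2025.

M. de Carli Silva, N. Harvey, and C. Sato. Sparse sums of positive semidefinite matrices. *ACM Transactions on Algorithms*, 12(1), 2016.

M. Dereziński, F. Liang, and M. Mahoney. Bayesian experimental design using regularized determinantal point processes. In *AISTATS*, 2020.

F. Farnia, H. Goli, and A. Gohari. Imaginative generative AI: Crossing the entropy wall into worlds beyond imitation. *arXiv:2608.09385*, 2026.

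D. Friedman and A. B. Dieng. The Vendi score: A diversity evaluation metric for machine learning. *Transactions on Machine Learning Research*, 2023.

L. Gårding. An inequality for hyperbolic polynomials. *Journal of Mathematics and Mechanics*, 8, 1959.

X. He and S. S. Pradhan. Quantum soft covering with relative entropy criterion. *arXiv:2402.11112*, 2024.

J. B. Hough, M. Krishnapur, Y. Peres, and B. Virág. Determinantal processes and independence. *Probability Surveys*, 3, 2006.

G. Ivanov. Greedy sparsifications of sums of positive semidefinite matrices. *arXiv:2604.06439*, 2026.

L. C. Lau, R. Wang, and H. Zhou. Experimental design using interlacing polynomials. *arXiv:2410.11390*, 2024.

V. Marchenko and L. Pastur. Distribution of eigenvalues for some sets of random matrices. *Mathematics of the USSR-Sbornik*, 1(4), 1967.

A. Marcus, D. Spielman, and N. Srivastava. Interlacing families II: Mixed characteristic polynomials and the Kadison–Singer problem. *Annals of Mathematics*, 182(1), 2015.

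A. Nikolov, M. Singh, and U. Tantipongpipat. Proportional volume sampling and approximation algorithms for A-optimal design. In *SODA*, 2019.

D. Page. Average entropy of a subsystem. *Physical Review Letters*, 71(9), 1993.

P. Rezaei, F. Farnia, and C. T. Li. Be more diverse than the most diverse: Optimal mixtures of generative models via mixture-UCB bandit algorithms. In *ICLR*, 2025.

M. Sion. On general minimax theorems. *Pacific Journal of Mathematics*, 8(1), 1958.

V. Strassen. The existence of probability measures with given marginals. *Annals of Mathematical Statistics*, 36(2), 1965.

S. Verdú and S. Shamai. Spectral efficiency of CDMA with random spreading. *IEEE Transactions on Information Theory*, 45(2), 1999.

## A RELATED WORK

**Spectral entropy and duality.** The closest result is Theorem 1 of Anonymous (2027). Its variational formula also appears in Farnia et al. (2026). Rezaei et al. (2025) optimize mixtures of a given list of generators to improve diversity. The interpretation of a dual value as a convexified primal value is classical (Aubin & Ekeland, 1976), and Lemma 1 is an instance of it. Our contribution is the sharp rate at which finite ensembles approach this value.

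**Sparse approximation of matrices.** Weighted sums with $O(d)$ terms approximate positive semidefinite sums spectrally (Batson et al., 2012; de Carli Silva et al., 2016), and Ivanov (2026) studies equal weights. Quantum soft covering bounds the relative entropy error of independently sampled components (He & Pradhan, 2024; Cheng et al., 2025). Proposition 2 uses equal weights, is unbiased, applies also when $m<d$, and has the optimal asymptotic constant.

**Determinantal rounding.** Volume sampling and interlacing polynomials are established tools in experimental design (Nikolov et al., 2019; Lau et al., 2024). Dereziński et al. (2020) decompose a regularized determinantal law into a low-rank determinantal process and independent samples. Their decomposition is the model for our laws $\nu_r$ and for the auxiliary measure in Lemma 5. Their law depends on the regularizer, whereas entropy requires one law for all regularizers. Comparisons between determinantal and Poisson processes appear in Błaszczyszyn & Yogeshwaran (2014).

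**Stable polynomials and other tools.** Lemma 4 uses the mixed characteristic polynomial of Marcus et al. (2015). Its comparison with higher-rank sums is in the spirit of Brändén (2018), and its log-concavity is a standard consequence of hyperbolicity (Gårding, 1959). The bound in Lemma 5 resembles the Bethe-type bounds of Anari & Oveis Gharan (2017). Lemma 6 combines a theorem of Borcea et al. (2009) with pipage rounding (Ageev & Sviridenko, 2004; Calinescu et al., 2011). The logarithmic transform in Lemma 2(a) is equivalent to a formula of Verdú & Shamai (1999).

## B TECHNICAL RESULTS FOR THE MINIMAX THEOREM

This appendix derives Theorem 1, Proposition 2 and Corollary 2 from Theorem 3.

### B.1 The Dual Value

**Lemma 1.** *We have $\mathsf D=\inf_m\mathsf W_m$. If $\varepsilon>0$, the supremum defining $\mathsf D$ is attained.*

*Proof.* We view $H_\varepsilon$ and $\ell_\varepsilon$ as functions of the covariance. Let $\mathcal K$ be the convex hull of $\{(\Sigma_Q,\mathcal J(Q)):Q\in\mathcal G\}$, which lies in a Euclidean space. Then

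$$\mathsf W_\infty:=\inf_m\mathsf W_m=\inf_{(\Sigma,y)\in\mathcal K}\{y-\lambda H_\varepsilon(\Sigma)\}.$$

The function $y-\lambda\ell_\varepsilon(\Sigma,\Theta)$ is continuous, affine in $(\Sigma,y)$, and concave in $\Theta$. Its infimum over $\mathcal K$ equals its infimum over the points coming from $\mathcal G$. The inequality $H_\varepsilon\le\ell_\varepsilon$ therefore gives $\mathsf D\le\mathsf W_\infty$.

For $\delta\in(0,1)$, the set $\mathfrak T_\delta$ is compact and convex. The theorem of Sion (1958) exchanges the optimizations of a continuous convex–concave function on two convex sets, one of which is compact. It gives

$$\max_{\Theta\in\mathfrak T_\delta}\inf_{Q\in\mathcal G}\{\mathcal J(Q)-\lambda\ell_\varepsilon(Q,\Theta)\}=\inf_{\mathcal K}\Big\{y-\lambda\min_{\Theta\in\mathfrak T_\delta}\ell_\varepsilon(\Sigma,\Theta)\Big\}.$$

The maximum is attained by upper semicontinuity. If $\varepsilon>0$, take $\delta=\varepsilon$ and use (2).

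If $\varepsilon=0$, let $\Theta\in\mathfrak T_\delta$ be the traceless part of $-\log S^\delta$, where $S^\delta=(1-\delta)\Sigma+\delta I_d/d$. Then

$$\ell_0(\Sigma,\Theta)=-\operatorname{Tr}(\Sigma\log S^\delta)\le H(\Sigma)-\log(1-\delta).$$

Hence $\mathsf D\ge\mathsf W_\infty+\lambda\log(1-\delta)$, and we let $\delta\to0$. □

### B.2 Properties of the Gap Curve

For $b\ge0$, direct integration gives

$$\int_b^\tau\log(1+z/t)\,dt=f(b)-f(b+z)+z(1+\log\tau)+O(1/\tau)$$

as $\tau\to\infty$, uniformly for bounded $z\ge0$. Let $\mu,\mu'$ be finite, compactly supported measures on $[0,\infty)$ with equal masses and equal first moments. It follows that

$$\int f(b+z)\,d(\mu'-\mu)(z)=\int_b^\infty\!\!\int\log(1+z/t)\,d(\mu-\mu')(z)\,dt.\tag{11}$$

Let $h_{\rm b}$ be the binary entropy, and let $\chi(s)=(1-s)\log(1-s)+s$, which is convex on $[0,1]$. Define

$$\mathcal L(r;t,c)=r\log(c/t)+h_{\rm b}(r)-c\,\chi(r/c),\qquad \Gamma_b(c)=\mathbb Ef(b+\xi_c)-f(b+c).$$

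**Lemma 2.** *(a) For $t,c>0$, the number $r(t,c)=\mathbb E[\xi_c/(t+\xi_c)]$ lies in $(0,\min\{1,c\})$, and*

$$\Lambda(t,c):=\mathbb E\log(1+\xi_c/t)=\mathcal L(r(t,c);t,c).$$

*(b) For every $b\ge0$, the function $\Gamma_b$ is concave on $[0,\infty)$.*

*(c) Formula (5) holds.*

*Proof.* (a) By (3), $r=1-tg=cg/(1+g)$. This gives the stated range and the relation

$$(1-r)(c-r)=tr.\tag{12}$$

Thus $\partial_r\mathcal L=\log\frac{(1-r)(c-r)}{tr}$ vanishes at $r(t,c)$. Consequently, both sides of the claimed identity have $t$-derivative $-r/t$. By (12), the right side equals $-\log(1-r)-c\log(1-r/c)-r$. Both sides therefore tend to zero as $t\to\infty$, so they agree.

(b) Put $s=r(t,c)/c$. Part (a) gives $\partial_c\Lambda=-\log(1-s)$, and (12) becomes

$$t=1/s-1-c+cs.$$

Implicit differentiation yields $\partial_ts=-s^2/(1-cs^2)$ and $\partial_cs=(1-s)\partial_ts$. Hence $\partial_c^2\Lambda=\partial_ts$. Since $0<cs<1$, we also have $t+c<1/s<t+c+1$.

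Let $b>0$. By (11), $\Gamma_b(c)=\int_b^\infty[\log(1+c/t)-\Lambda(t,c)]\,dt$. The first two $c$-derivatives of the integrand are continuous and $O(t^{-2})$, locally uniformly in $c>0$. Differentiating under the integral gives

$$\Gamma_b''(c)=\int_b^\infty\Big[-\frac1{(t+c)^2}-\partial_ts\Big]dt=s(b,c)-\frac1{b+c}<0.$$

Concavity extends to $c=0$ because $\Gamma_b\ge0=\Gamma_b(0)$. It extends to $b=0$ by taking a pointwise limit.

(c) The identity $f(z)=\int_0^\infty[\frac z{1+t}-\frac z{z+t}]\,dt$ gives

$$c\,\kappa_0(c)=\Gamma_0(c)=\int_0^\infty\Big[\frac c{c+t}-r(t,c)\Big]dt.$$

This is the area between two decreasing curves. Put $\bar r=\min\{1,c\}$. The inverse curves are $c/r-c$ on $(0,1)$ and, by (12), $c/r-c-(1-r)$ on $(0,\bar r)$. The area is therefore

$$\int_0^{\bar r}(1-r)\,dr+\int_{\bar r}^1(c/r-c)\,dr.$$

It equals $1/2$ for $c\ge1$ and $c^2/2-c\log c$ for $c\le1$. □

### B.3 Proofs of Proposition 2, Theorem 1, and Corollary 2

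*Proof of Proposition 2.* Put $c_j=m\sigma_j$ and $A=\sum_iN_i\Sigma_i$. Let $\mu$ be the expected eigenvalue counting measure of $A$, and let $\mu'$ be the sum of the laws of the $\xi_{c_j}$. Both measures have mass $d$ and first moment $m$. By (8) and (11), for every $b\ge0$,

$$\mathbb E\operatorname{Tr}f(bI_d+A)\le\sum_j\mathbb Ef(b+\xi_{c_j}).$$

Set $\alpha=(1-\varepsilon)/m$ and $b=\varepsilon/(\alpha d)$. Then $S^\varepsilon_{\widehat Q}=\alpha(bI_d+A)$, and $S^\varepsilon_{Q_p}$ has eigenvalues $\alpha(b+c_j)$. Using $f(\alpha z)=\alpha f(z)+zf(\alpha)$ and then Lemma 2(b), we obtain

$$H_\varepsilon(Q_p)-\mathbb EH_\varepsilon(\widehat Q)\le\alpha\sum_j\Gamma_b(c_j)\le\alpha d\,\Gamma_b(m/d).\tag{13}$$

For $c=m/d$, the variable $\alpha d(b+\xi_c)=(1-\varepsilon)\xi_c/c+\varepsilon$ has mean one. The same scaling identity shows that the right side of (13) is $\kappa_\varepsilon(c)$. This proves (9).

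At $\varepsilon=0$, the middle term of (13) is the right side of (10). The equality in (10) follows from $\mathbb E\Sigma_{\widehat Q}=\Sigma$. □

*Proof of Theorem 1.* Lemma 1 gives attainment and $\mathsf D\le\mathsf W_m$, while $\mathsf W_m\le\mathsf U_m$ holds by definition. Take any finite ensemble $(Q_i,p_i)$ and round it. Every outcome is a uniform ensemble of $m$ generators, so (9) gives

$$\mathsf U_m\le\mathbb E\Big[\sum_i\frac{N_i}m\mathcal J(Q_i)-\lambda H_\varepsilon(\widehat Q)\Big]\le\sum_ip_i\mathcal J(Q_i)-\lambda H_\varepsilon(Q_p)+\lambda\kappa_\varepsilon(m/d).$$

Taking the infimum over finite ensembles and applying Lemma 1 proves (7). □

*Proof of Corollary 2.* Fix a finite mixture $Q_p$. Let $K_{ii'}$ be the integral of the kernel against $Q_i\otimes Q_{i'}$. The matrix $K$ is positive semidefinite with entries in $[0,1]$, and $\mathcal J(\sum_iw_iQ_i)-w^\top Kw$ is affine in $w$. Unbiasedness and Theorem 3(b) give $\mathbb E\mathcal J(\widehat Q)\le\mathcal J(Q_p)+1/m$. Combine this with (9) and take the infimum over $Q_p$. □

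## C PROOF OF THE ROUNDING THEOREM

### C.1 A Family of Laws with a Common Mean

Discard the indices with $p_i=0$ and restrict all matrices to the range of $\Sigma$. Neither side of (8) changes. We may therefore assume that $C=m\Sigma=\operatorname{diag}(c_1,\dots,c_d)\succ0$.

Write spectral decompositions $\Sigma_i=\sum_{a\in E_i}\omega_av_av_a^\top$, with unit vectors $v_a$ and weights $\omega_a>0$. Let $E$ be the disjoint union of the sets $E_i$. For $a\in E_i$, define

$$A_a=\Sigma_i,\qquad x_a=mp_i\omega_a,\qquad\psi_a=\sqrt{x_a}\,C^{-1/2}v_a.$$

Let $V$ and $\Psi$ be the matrices with columns $v_a$ and $\psi_a$. Then

$$\Psi\Psi^\top=I_d,\qquad x_a=\sum_jc_j\psi_a(j)^2,\qquad\sum_ax_a=m.\tag{14}$$

For a vector $z$ and an index set $T$, we write $z_T=\prod_{a\in T}z_a$. For matrices, subscripts denote submatrices, and a single subscript selects columns.

Let $r$ belong to the box $\mathcal B=\prod_j[0,\min\{1,c_j\}]$, and put $R=\operatorname{diag}(r)$. We sample as follows.

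1. Form $J\subseteq\{1,\dots,d\}$ by including each $j$ independently with probability $r_j$.
2. Choose $T\subseteq E$ with $|T|=|J|$ with probability $\det(\Psi_{J,T})^2$. These probabilities sum to one by the Cauchy–Binet formula.
3. Independently draw $Y_a\sim\mathrm{Poisson}(x_a-q_a)$ for each $a$, where $q_a=\sum_jr_j\psi_a(j)^2\le x_a$.

The set $T$ is determinantal with kernel $\Psi^\top R\Psi$ (Hough et al., 2006). In particular, $\Pr(a\in T)=q_a$. Let $\nu_r$ be the law of $n=\mathbf 1_T+Y\in\mathbb N^E$. Every $\nu_r$ has mean $x$, and $\nu_0$ is the product Poisson law.

Put $B=\sum_a(z_a-1)\psi_a\psi_a^\top$. Cauchy–Binet gives $\mathbb E[z_T\mid J]=\det((I_d+B)_{J,J})$. The generating function of $\nu_r$ is therefore

$$Z_r(z)=\mathbb E_{\nu_r}\prod_az_a^{n_a}=\det(I_d+RB)\,e^{\operatorname{Tr}((C-R)B)}.\tag{15}$$

### C.2 Monotonicity in the Determinantal Part

For $F:\mathbb N^E\to\mathbb R$, write $\nabla_aF(n)=F(n+e_a)-F(n)$.

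**Lemma 3.** *Suppose that $F$ has polynomial growth and that the matrix $[\nabla_a\nabla_{a'}F(n)]_{a,a'\in E}$ is negative semidefinite for every $n$. Then $\mathbb E_{\nu_r}F$ is nondecreasing in each coordinate of $r\in\mathcal B$.*

*Proof.* By continuity, it suffices to consider interior $r$. For $z$ near $\mathbf 1$, (15) gives

$$\partial_{r_j}\log Z_r=e_j^\top\big[B(I_d+RB)^{-1}-B\big]e_j=-(Be_j)^\top(R^{-1}+B)^{-1}(Be_j).$$

Hence the following identity of entire functions of $z$ holds:

$$\partial_{r_j}Z_r=-\det(R)\,(Be_j)^\top\operatorname{adj}(R^{-1}+B)\,(Be_j)\ \mathbb E\prod_az_a^{Y_a}.\tag{16}$$

We have $R^{-1}+B=\sum_l(r_l^{-1}-1)e_le_l^\top+\sum_az_a\psi_a\psi_a^\top$, with $r_l^{-1}-1>0$. For every real vector $u$,

$$u^\top\operatorname{adj}(R^{-1}+B)\,u=\det(R^{-1}+B+uu^\top)-\det(R^{-1}+B).$$

By Cauchy–Binet, this is a multi-affine polynomial in $z$ with nonnegative coefficients. Consequently,

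$$\operatorname{adj}(R^{-1}+B)=\sum_{T'\subseteq E}z_{T'}M^{(T')}\qquad\text{with every }M^{(T')}\succeq0.$$

Substitute this expansion and $Be_j=\sum_a(z_a-1)\psi_a(j)\psi_a$ into (16). Then replace each monomial $\prod_az_a^{n_a}$ by $F(n)$. Poisson tails and polynomial growth justify termwise summation and differentiation. We obtain

$$\partial_{r_j}\mathbb E_{\nu_r}F=-\det(R)\sum_{T'}\sum_{a,a'}\big[\psi_a(j)\psi_{a'}(j)\,\psi_a^\top M^{(T')}\psi_{a'}\big]\ \mathbb E\,\nabla_a\nabla_{a'}F(\mathbf 1_{T'}+Y).$$

The bracketed entries form a positive semidefinite matrix, and the expectations form a negative semidefinite matrix. Each inner sum is therefore nonpositive. □

### C.3 A Surrogate for Covariances of Arbitrary Rank

The function we need to bound is

$$G_t(n)=\log\det\Big(I_d+t^{-1}\sum_an_aA_a\Big).$$

We apply Lemma 3 to a minorant of $G_t$. For complex symmetric $M$, define

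$$h_n(M,\tau)=\prod_a(1+\tau\partial_{A_a})^{n_a}\det M,\qquad F_t(n)=\log\big(t^{-d}h_n(tI_d,1)\big),$$

where $\partial_A$ is the derivative with respect to $M$ in direction $A$. The polynomial $h_n$ is homogeneous of degree $d$ in $(M,\tau)$.

Since $\det(M+uu^\top)=(1+\partial_{uu^\top})\det M$, we have

$$h_n(M,1)=\mathbb E\det\Big(M+\sum_lu_lu_l^\top\Big).\tag{17}$$

Here the vectors $u_l$ are independent. For each $i$, exactly $\sum_{a\in E_i}n_a$ of them have the law $\sum_{a\in E_i}\omega_a\delta_{v_a}$. In particular, $h_n(tI_d,1)\ge t^d$.

**Lemma 4.** *For every $t>0$ and $n\in\mathbb N^E$:*

*(a) $0\le F_t(n)\le G_t(n)$;*

*(b) the matrix $[\nabla_a\nabla_{a'}F_t(n)]$ is negative semidefinite;*

*(c) $\nabla_a\nabla_{a'}G_t(n)\le0$ for all $a,a'$, including $a=a'$.*

*Proof.* (a) Let $M\succ0$ and $A\succeq0$. By (17), the polynomial $s\mapsto h_n(M+sA,1)$ has nonnegative coefficients. Hence $h_{n+e_a}(M,1)\le h_n(M+A_a,1)$. Iterating gives the upper bound, and the lower bound was noted above.

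(b) We first show that

$$h_n(M,\tau)\ne0\qquad\text{whenever }\operatorname{Re}M\succ0\text{ and }\operatorname{Re}\tau>0.\tag{18}$$

For $n=0$, this holds because $\operatorname{Re}(u^*Mu)>0$ for every nonzero $u$. Suppose it holds for $n$. All zeros $s_l$ of $s\mapsto h_n(M+sA_a,\tau)$ then have negative real part. Hence $\partial_{A_a}h_n/h_n=-\sum_l1/s_l$ has nonnegative real part, and

$$h_{n+e_a}=\tau h_n\cdot\big(1/\tau+\partial_{A_a}h_n/h_n\big)\ne0.$$

This proves (18) by induction.

Next let $X$ be real symmetric and let $s$ be nonreal. Choose the sign in $\zeta=\pm\mathrm i/s$ so that $\operatorname{Re}\zeta>0$. Homogeneity and (18) give

$$\zeta^dh_n(tI_d+sX,1)=h_n(\zeta tI_d\pm\mathrm iX,\zeta)\ne0.$$

Thus $s\mapsto h_n(tI_d+sX,1)$ has only real zeros, and it is positive at $s=0$. It follows that $\partial_X^2\log h_n\le0$ at $(tI_d,1)$.

Evaluate all polynomials at this point, and put $\rho_a=h_{n+e_a}/h_n>0$. The preceding inequality shows that the matrix

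$$\Omega_{aa'}=-\frac{\partial_{A_a}\partial_{A_{a'}}\log h_n}{\rho_a\rho_{a'}}$$

is positive semidefinite. Expanding $(1+\partial_{A_a})(1+\partial_{A_{a'}})h_n$ gives

$$h_{n+e_a+e_{a'}}/h_n=\rho_a\rho_{a'}+\partial_{A_a}\partial_{A_{a'}}\log h_n.$$

Therefore $\exp(\nabla_a\nabla_{a'}F_t(n))=1-\Omega_{aa'}$. In particular $\Omega_{aa}<1$, so $|\Omega_{aa'}|<1$ for all $a,a'$. We conclude that

$$-\nabla_a\nabla_{a'}F_t(n)=\sum_{l\ge1}\frac{(\Omega_{aa'})^l}{l}.$$

By the Schur product theorem, these entries form a positive semidefinite matrix.

(c) We have $\log\det(M+A)-\log\det M=\int_0^1\operatorname{Tr}\big(A(M+sA)^{-1}\big)\,ds$. For $A\succeq0$, this is nonincreasing in $M\succ0$ in the semidefinite order. □

### C.4 A Lower Bound at One Scale

**Lemma 5.** *For every $r$ in the interior of $\mathcal B$ and every $t>0$,*

$$\mathbb E_{\nu_r}F_t\ge\sum_j\mathcal L(r_j;t,c_j).$$

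*Proof.* For $T\subseteq E$, put

$$W(T)=x_T\det(V_T^\top V_T/t)=\det\big(\Psi_T^\top(C/t)\Psi_T\big)=\sum_{|J|=|T|}(c/t)_J\det(\Psi_{J,T})^2.\tag{19}$$

We claim that $\mu(T,y)=W(T)\,\nu_0(y)\,e^{-F_t(\mathbf 1_T+y)}$ is a probability law on pairs $(T,y)$. The Poisson weights satisfy $x_T\,\nu_0(n-\mathbf 1_T)=n_T\,\nu_0(n)$. Also, expansion in principal minors gives

$$\sum_Tn_T\det(V_T^\top V_T/t)=\det\Big(I_d+t^{-1}\sum_an_av_av_a^\top\Big)=:P_t(n).$$

The total mass of $\mu$ is therefore $\mathbb E_{\nu_0}[P_te^{-F_t}]$. Under $\nu_0$, condition on the totals $\sum_{a\in E_i}n_a$. The points in each $E_i$ are then independent with probabilities $\omega_a$. By (17), the conditional expectation of $P_t$ is $e^{F_t}$, which depends only on these totals. This proves the claim.

The KL divergence of the law of $(T,Y)$ from $\mu$ is nonnegative. Writing it out gives

$$\mathbb E_{\nu_r}F_t\ge\sum_T\Pr(T)\log\frac{W(T)}{\Pr(T)}-D_{\rm KL}\big(\operatorname{Law}(Y)\,\|\,\nu_0\big).\tag{20}$$

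For the first term, compare $\Pr(T)=\sum_{|J|=|T|}\Pr(J)\det(\Psi_{J,T})^2$ with (19). Apply the log-sum inequality for each $T$ and then sum over $T$. This yields

$$\sum_T\Pr(T)\log\frac{W(T)}{\Pr(T)}\ge\sum_J\Pr(J)\log\frac{(c/t)_J}{\Pr(J)}=\sum_j\big[r_j\log(c_j/t)+h_{\rm b}(r_j)\big].$$

The Poisson divergence in (20) equals $\sum_ax_a\chi(q_a/x_a)$. By (14), $q_a/x_a$ is the average of the numbers $r_j/c_j$ with weights $c_j\psi_a(j)^2/x_a$. Jensen's inequality gives

$$\sum_ax_a\chi(q_a/x_a)\le\sum_{a,j}c_j\psi_a(j)^2\chi(r_j/c_j)=\sum_jc_j\chi(r_j/c_j).$$

Substituting both bounds into (20) proves the lemma. □

### C.5 Fixing the Ensemble Size

We use the following result of Borcea et al. (2009, Sections 3.3 and 4.3). A determinantal set $T$ with symmetric kernel between $0$ and $I$ is strongly Rayleigh. For a strongly Rayleigh set, the law of $T$ given $|T|=l$ is stochastically dominated, in the inclusion order, by its law given $|T|=l+1$, whenever both events have positive probability. By Strassen (1965), the two laws can then be coupled so that the sets are nested.

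**Lemma 6.** *For each $r\in\mathcal B$, there is a random $\tilde n\in\mathbb N^E$ with $\sum_a\tilde n_a=m$ and $\mathbb E\tilde n=x$ such that*

$$\mathbb EG(\tilde n)\ge\mathbb E_{\nu_r}G$$

*for every $G$ of polynomial growth satisfying $\nabla_a\nabla_{a'}G\le0$ for all $a,a'$.*

*Proof.* We first represent $\nu_r$ by two lists. The size $|T|=|J|$ is a sum of independent Bernoulli variables, so its support is an interval of integers. Concatenating the nested couplings produces a finite random list whose prefix of length $l$ has the law of $T$ given $|T|=l$, for each $l$ in this interval. Hence $T$ is distributed as a prefix of independent random length $L_1$.

Similarly, $Y$ counts the first $L_2$ entries of an i.i.d. list, where $L_2$ is Poisson. If $Y=0$ almost surely, take this list to be empty. The two lists and the two lengths are independent, and $\mathbb EL_1+\mathbb EL_2=m$.

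We now make three modifications. Each preserves the mean $x$, does not decrease $\mathbb EG$, and does not depend on $G$.

*Step 1: bound the second length.* The function $l\mapsto\mathbb E[G\mid L_2=l]$ is concave. Indeed, since the second list is i.i.d., its second difference is an average of values of $\nabla_a\nabla_{a'}G$. By Jensen's inequality for its piecewise linear interpolation, we may replace $L_2$ by a variable with the same mean supported on $\{\lfloor\mathbb EL_2\rfloor,\lceil\mathbb EL_2\rceil\}$.

*Step 2: select positions independently.* Condition on both lists, which are now finite, and treat their positions as distinct items. Consider one list and fix the selection from the other. Let $\theta_l$ be the probability that its prefix contains position $l$. Let $\gamma(l\mid S)$ be the increase in $G$ when position $l$ is added to a set $S$ of earlier positions. By hypothesis, $\gamma(l\mid S)$ is nonincreasing in $S$.

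The expected gain from the random prefix is $\sum_l\theta_l\,\gamma(l\mid\{1,\dots,l-1\})$. If instead $S$ contains each position $l$ independently with probability $\theta_l$, the expected gain is

$$\sum_l\theta_l\,\mathbb E\,\gamma(l\mid S\cap\{1,\dots,l-1\}),$$

which is at least as large. Make this replacement for each list in turn. All positions are then selected independently, with probabilities $\theta_l$ that sum to $m$.

*Step 3: pipage rounding.* The conditional expectation of $G$ is multi-affine in $\theta$, with nonpositive mixed second derivatives. It is therefore convex along every direction $e_l-e_{l'}$. Since $m$ is an integer, a nonintegral $\theta$ has two fractional coordinates $l,l'$. Move along $e_l-e_{l'}$ to one of the two endpoints in the unit cube, choosing the probabilities so that the mean is preserved. This does not decrease $\mathbb EG$, and it reduces the number of fractional coordinates.

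After finitely many moves, exactly $m$ positions are selected. Let $\tilde n$ count their entries. □

### C.6 Proof of Theorem 3

*Proof.* Let $r^\star_j=\min\{1,c_j\}$. Apply Lemma 6 at $r^\star$, and set $N_i=\sum_{a\in E_i}\tilde n_a$. Then $\sum_iN_i=m$ and $\mathbb EN=mp$.

Fix $t>0$ and put $r^{(t)}_j=r(t,c_j)$. By Lemma 2(a), $r^{(t)}$ lies in the interior of $\mathcal B$, so $r^{(t)}\le r^\star$. We obtain

$$\begin{aligned}
\mathbb EG_t(\tilde n)&\ge\mathbb E_{\nu_{r^\star}}G_t&&\text{by Lemmas 4(c) and 6}\\
&\ge\mathbb E_{\nu_{r^\star}}F_t&&\text{by Lemma 4(a)}\\
&\ge\mathbb E_{\nu_{r^{(t)}}}F_t&&\text{by Lemmas 3 and 4(b)}\\
&\ge\textstyle\sum_j\Lambda(t,c_j)&&\text{by Lemmas 5 and 2(a).}
\end{aligned}$$

This is (8).

For (b), let $N(n)$ be the vector of totals $\sum_{a\in E_i}n_a$, and put $F(n)=-N(n)^\top KN(n)$. For $a\in E_i$ and $a'\in E_{i'}$, we have $\nabla_a\nabla_{a'}F=-2K_{ii'}$. Hence both Lemma 3 and Lemma 6 apply, and

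$$\mathbb E\,N^\top KN\le-\mathbb E_{\nu_0}F=m^2p^\top Kp+m\sum_ip_iK_{ii}\le m^2p^\top Kp+m.$$

Since $\mathbb EN=mp$, this proves (b). □

## D LOWER BOUNDS AND EXACT DUALITY

In the examples below, $\mathcal X$ is a finite set of unit vectors $v_i$, the map $\phi$ is the identity, and $\mathcal G$ consists of the point masses. For a probability vector $w$, write $Q_w=\sum_iw_i\delta_{v_i}$ and $\Sigma_w=\sum_iw_iv_iv_i^\top$. Define the entropy deficit

$$e(w)=\log d-H_\varepsilon(Q_w)=d^{-1}\operatorname{Tr}f_\varepsilon(d\Sigma_w)\ge0.$$

For $\mathcal J\equiv0$ and $\lambda=1$, Lemma 1 gives

$$\mathsf W_m-\mathsf D=\min_{|\operatorname{supp}w|\le m}e(w)-\min_we(w).\tag{21}$$

### D.1 Proof of Theorem 2

*Proof.* Theorem 1 gives $0\le\Delta_\varepsilon(d,m)\le\kappa_\varepsilon(m/d)$. By passing to subsequences, it suffices to prove $\Delta_\varepsilon(d,m)\ge\kappa_\varepsilon(m/d)-o(1)$ when $d\to\infty$ and $m/d\to c\in[0,\infty]$.

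**Case $c=\infty$.** Here $\kappa_\varepsilon(m/d)\le d/m\to0$.

**Case $c=0$.** Put $c'=m/d<1$, and let the $v_i$ be an orthonormal basis. Then $\min_we(w)=0$. If $w$ has at most $m$ nonzero entries, Jensen's inequality gives

$$e(w)\ge c'f_\varepsilon(1/c')+(1-c')f_\varepsilon(0).\tag{22}$$

The event $\xi_{c'}>0$ has probability $c'$. Conditionally on it, $\xi_{c'}$ has mean $1$ and variance $c'$. Let $Z$ have the conditional law of $(1-\varepsilon)\xi_{c'}/c'+\varepsilon$. Then $\kappa_\varepsilon(c')$ exceeds the right side of (22) by

$$c'\,\big(\mathbb Ef(Z)-f(\mathbb EZ)\big)\le c'\,\frac{\operatorname{Var}Z}{\mathbb EZ}\le c'\to0.$$

**Case $0<c<\infty$.** Take $d^2$ independent vectors $g_i\sim\mathcal N(0,I_d)$, and set $v_i=g_i/\|g_i\|_2$. For uniform $w$, we have $e(w)\le d\operatorname{Tr}\Sigma_w^2-1$, and this bound has expectation $(d-1)/d^2$. Hence $\min_we(w)\to0$ in probability. It remains to bound $e(w)$ from below for all $m$-sparse $w$ simultaneously.

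*A bounded minorant.* Fix $\eta,\theta\in(0,1)$. Choose finitely many tangent lines of $f_\varepsilon$ whose maximum is within $\eta$ of $f_\varepsilon$ on the support of $\xi_c/c$. Write this maximum as $\beta z+u(z)$, where $\beta$ is the largest slope. On $[0,\infty)$, the function $u$ is convex, nonincreasing, Lipschitz, and eventually constant. Let $B_u$ be its oscillation, and let $L_u>0$ be a Lipschitz constant of $s\mapsto u(s^2)$.

Put $\Phi(M)=d^{-1}\operatorname{Tr}u(M)$ for $M\succeq0$. Then

$$e(w)\ge\beta+\Phi(d\Sigma_w).\tag{23}$$

The function $\Phi$ is convex and nonincreasing in the semidefinite order. By eigenvalue interlacing, adding a positive semidefinite matrix of rank $l$ changes it by at most $B_ul/d$.

*Discretizing the weights.* With probability tending to one, $\|g_i\|_2^2\ge d/(1+\theta)$ for all $i$. Assume this event, and let $w$ be supported in a set $S$ of size $m$. Round $(1+\theta)w_i$ up to a multiple $y_i$ of $\theta/m$. Then

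$$d\Sigma_w\preceq\sum_{i\in S}y_ig_ig_i^\top,\qquad\sum_iy_i\le1+2\theta\le3.$$

At most $\theta d$ of the $y_i$ exceed $3/(\theta d)$. After resetting these to zero, we have

$$\Phi(d\Sigma_w)\ge\Phi\Big(\sum_{i\in S}y_ig_ig_i^\top\Big)-B_u\theta.\tag{24}$$

The pair $(S,y)$ belongs to the deterministic family defined by $|S|=m$, $y_i\in(\theta/m)\mathbb N$, $\sum_iy_i\le1+2\theta$, and $\max_iy_i\le3/(\theta d)$. This family has at most $d^{2m}(1+3m/\theta)^m=e^{O(d\log d)}$ members.

*Concentration.* Fix a member of the family, and let $X$ have columns $\sqrt{y_i}\,g_i$. The vector of singular values is $1$-Lipschitz in the Frobenius norm, so $\Phi(XX^\top)$ is $L_ud^{-1/2}$-Lipschitz in $X$. It is therefore $L_u\sqrt{3/\theta}\,d^{-1}$-Lipschitz in the Gaussian entries. Gaussian concentration gives

$$\Pr\big(\Phi(XX^\top)<\mathbb E\Phi(XX^\top)-\eta\big)\le\exp\Big(-\frac{\eta^2\theta d^2}{6L_u^2}\Big).$$

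By a union bound, with probability tending to one no member of the family has such a deviation.

*The mean.* As a function of $y\in[0,\infty)^m$, the expectation $\mathbb E\Phi(\sum_iy_ig_ig_i^\top)$ is symmetric, convex, and nonincreasing in each coordinate. For every member of the family, it follows that

$$\mathbb E\Phi(XX^\top)\ge\mathbb E\Phi\Big(\frac{1+2\theta}m\sum_{i=1}^mg_ig_i^\top\Big)\longrightarrow\mathbb E\,u\big((1+2\theta)\xi_c/c\big).$$

The limit follows from the Marchenko–Pastur theorem, since $u$ is bounded and continuous.

Choose a realization on which all the preceding high-probability events hold. By (21), (23) and (24),

$$\liminf\Delta_\varepsilon(d,m)\ge\beta+\mathbb E\,u\big((1+2\theta)\xi_c/c\big)-B_u\theta-\eta.$$

Since $\mathbb E[\xi_c/c]=1$, the limit of the right side as $\theta\to0$ is at least $\kappa_\varepsilon(c)-2\eta$. Letting $\eta\to0$ and using the continuity of $\kappa_\varepsilon$ completes the proof. □

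### D.2 Proof of Proposition 1

*Proof.* Suppose an ensemble has more than $d(d+1)/2$ positive weights. Its covariances then satisfy a nontrivial relation $\sum_i\alpha_i\Sigma_{Q_i}=0$, and taking traces gives $\sum_i\alpha_i=0$. Choose the sign of $\alpha$ so that $\sum_i\alpha_i\mathcal J(Q_i)\le0$. Move the weights in direction $\alpha$ until one vanishes. This preserves the entropy and does not increase the cost. Repeating the step and applying Lemma 1 proves the first claim.

For the second claim, take the $d(d+1)/2$ vectors $e_j$ and $(e_j+e_l)/\sqrt2$, $j<l$. Their outer products are linearly independent. Let $\bar S\succ0$ be the smoothed covariance of their uniform mixture, and set

$$\mathcal J(\delta_v)=-\lambda\operatorname{Tr}\big(S^\varepsilon_{\delta_v}\log\bar S\big)\ge0.$$

The objective in (6) equals $\lambda D_{\rm mat}(S^\varepsilon_{Q_w}\|\bar S)$. By linear independence, it vanishes only for uniform $w$. Thus $\mathsf D=0$ by Lemma 1. For $m<d(d+1)/2$, the objective is continuous and positive on the compact set of $m$-sparse probability vectors, so $\mathsf W_m>0$. □
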